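\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Alt}{\mathsf{\Lambda}}
\DeclareMathOperator{\Sym}{\mathsf{S}}
\DeclareMathOperator{\Herm}{\mathsf{H}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
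\numberwithin{equation}{section}

\title{Dimension-free isotropy of matrix divergences is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An invariant matrix divergence is isotropic if it does not increase when both arguments are replaced by their ordered canonical forms. Wang showed that isotropy reduces invariant nearness problems to problems on eigenvalues or singular values, and gave sufficient conditions for it. We show that no condition that an algorithm can verify is necessary and sufficient for isotropy in all matrix sizes. We construct invariant divergences $D_t$, $t\in\N$, that are sums of squares of noncommutative polynomials of bounded degree and agree with the squared Frobenius distance on commuting Hermitian pairs. Each $D_t$ is either isotropic in every size, or violates the Eckart--Young theorem so badly that, along a sequence of matrices of growing size, the optimal low-rank error tends to zero while the truncation error tends to infinity. No algorithm can tell which case occurs. The result holds for the eigenvalue, singular value, Autonne--Takagi, and Youla decompositions. In contrast, Wang's condition for Calabi's diastasis can be removed: on a matrix ball, every invariant diastasis that is a divergence, and whose potential polarizes on the whole ball, is isotropic.
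\end{abstract}

\maketitle

\section{Introduction}

Let a compact group $\K$ act on a space of matrices $\p$, and let $A_+$ denote the canonical form of $A\in\p$, for instance the diagonal matrix of its ordered eigenvalues or singular values. Wang \cite{Wang} calls a $\K$-invariant divergence $D$ \emph{isotropic} if
\begin{equation}\label{eq:iso}
D(A_+,B_+)\le D(A,B)\qquad\text{for all }A,B.
\end{equation}
Under this hypothesis, minimizing $D(A,X)$ over any $\K$-invariant set reduces to a problem on vectors \cite[Theorem~3.3]{Wang}. This article asks how far the known criteria for \eqref{eq:iso} can be improved.

The model case is the Eckart--Young theorem \cite{EY}. The squared Frobenius distance is isotropic, and so the error of the best rank-$r$ approximation is $\sum_{i>r}\sigma_i(A)^2$. The same then holds for every isotropic divergence that agrees with the squared Frobenius distance on canonical forms. The difficulty lies in verifying \eqref{eq:iso}. The divergences used in practice are given by one formula for all matrix sizes, and one wants to verify \eqref{eq:iso} for all sizes at once.

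This has been done class by class. Wang treats Bregman divergences, building on Lewis \cite{Lewis}, as well as Jensen divergences and a family of Calabi diastases, and handles four more examples by separate arguments. Inequalities of the same form are known for fidelity and relative entropy \cite{ZF}, for several distances on positive definite matrices \cite{BC}, and for maximal $f$-divergences with operator convex $f$ \cite{NNL}. One might hope to replace these results by a single test.

\subsection{Undecidability of isotropy}

Our main result is that there is no such test, even for polynomial divergences of bounded degree.

\begin{theorem}[Undecidability, informally]\label{thm:intro}
There are noncommutative polynomials $q_1,\dots,q_s$ in $X,Y$, with coefficients in $\Q[t]$, such that for every $t\in\N$,
\begin{equation}\label{eq:sos}
D_t(X,Y)=\sum_{j=1}^s\lVert q_j(t;X,Y)\rVert_{\mathsf F}^2
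\end{equation}
is a unitarily invariant divergence on Hermitian matrices of every size, and equals $\lVert X-Y\rVert_{\mathsf F}^2$ when $XY=YX$. Moreover:
\begin{enumerate}[\normalfont(i)]
\item if the $t$th Turing machine does not halt, then $D_t$ is isotropic in every size;
\item if it halts, then there are matrices $A_k$ of growing size and integers $r_k$ with
\[
\inf_{\rank X\le r_k}D_t(A_k,X)\to0,\qquad
\inf_{\substack{\rank X\le r_k\\ XA_k=A_kX}}D_t(A_k,X)\to\infty .
\]
\end{enumerate}
\end{theorem}

The formal statement, Theorem~\ref{thm:main}, covers all seven families of matrix spaces in \cite{Wang}. It follows that every sufficient condition for dimension-free isotropy that an algorithm can confirm misses infinitely many isotropic divergences. It is also undecidable whether manipulating eigenvalues solves the rank-constrained problem up to a factor independent of the size. Quantifying over all sizes is essential, since isotropy of \eqref{eq:sos} in one given size is decidable by Tarski's theorem \cite{Tarski}.

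Other dimension-free inequalities are known to be undecidable. Acevedo, Blekherman, Debus, and Riener \cite{ABDR} proved this for polynomial expressions in traces of matrix powers. For the trace of a single polynomial, with instances of growing size, it follows from $\mathsf{MIP}^*=\mathsf{RE}$ \cite{MIP}. Fu, Miller, and Slofstra \cite{FMS} proved undecidability for quantum correlations of constant size. The closest method is that of Mehta, Slofstra, and Zhao \cite{MSZ}, from whom we take the idea of simulating a machine with polynomially growing errors and then summing the errors against decaying weights.

Isotropy is a much more special inequality. It involves only two matrices, its two sides are values of the same function, and that function has to be a divergence whether or not the machine halts. We use none of the results just cited. Our only input from computability theory is the universality of counter machines.

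\subsection{Classes with a complete criterion}

Theorem~\ref{thm:intro} leaves room for complete answers within structured classes. For Bregman and Jensen divergences, \cite[Propositions~4.1 and~4.2]{Wang} already give one: an invariant, sufficiently smooth generator with positive definite Hessian always yields isotropy. For Calabi's diastasis, \cite[Proposition~4.3]{Wang} assumes that the potential is $\tr f(X^*X)$ and that $f$ has nonnegative Taylor coefficients. In Theorem~\ref{thm:calabi} we remove both assumptions, for potentials that polarize on a whole matrix ball. An invariant diastasis of this kind satisfies \eqref{eq:iso} as soon as it is nonnegative.

\subsection*{Notations and conventions}

Let $\N=\{0,1,2,\dots\}$ and $\F=\R$ or $\C$. From now on $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_k$ is the Schatten $k$-norm. A \emph{contraction} is a matrix of operator norm at most one. Multiplying by a contraction increases none of these norms. The vectors $\lambda(X)$ and $\sigma(X)$ of eigenvalues and singular values are in nonincreasing order. We write $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

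In Sections~\ref{sec:machine} and~\ref{sec:main}, a \emph{polynomial} is a noncommutative polynomial in some variables and their adjoints, with rational coefficients unless stated otherwise. It is \emph{even} or \emph{odd} if all its monomials have even or odd degree.

\section{Background}\label{sec:background}

We use the seven families of spaces $\p$ in \cite[Table~2]{Wang}. They are the Hermitian matrices $\Herm(\F^n)$ under conjugation, the matrices $\F^{m\times n}$ with $m\ge n$ under left and right multiplication, and the symmetric and skew-symmetric matrices $\Sym(\C^n)$ and $\Alt(\F^{2n})$ under congruence. The acting matrices are orthogonal over $\R$ and unitary over $\C$. The subspace $\fa\subseteq\p$ consists of the real diagonal matrices, or of the real matrices $\diag(v)\otimes J$ in the skew-symmetric case. The canonical form $A_+\in\fa$ has coordinate vector $\rho(A)$. This vector is $\lambda(A)$ in the Hermitian case and $\sigma(A)$ otherwise, with each pair of singular values listed once in the skew-symmetric case.

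A \emph{divergence} on an open set $\Omega\subseteq\p$ is a nonnegative $C^2$ function on $\Omega\times\Omega$ that vanishes exactly on the diagonal, and such that $H\mapsto D(X,X+H)$ has positive definite Hessian at $H=0$ for every $X$. We will often use the Hoffman--Wielandt inequality \cite{Bhatia}: for Hermitian $X,Y$ and unitary $U$,
\begin{equation}\label{eq:HW}
\|\lambda(X)-\lambda(Y)\|\le\|X-UYU^*\|.
\end{equation}
A function $D$ on pairs of Hermitian matrices of all sizes defines a function on each of the five non-Hermitian families by
\begin{equation}\label{eq:dilate}
(X,Y)\mapsto\tfrac12D(\widetilde X,\widetilde Y),\qquad
\widetilde X\coloneqq\begin{bmatrix}0&X\\X^*&0\end{bmatrix}.
\end{equation}
We denote this function by $D$ as well.

A \emph{counter machine} has counters $c_1,\dots,c_\nu\in\N$ and finitely many states, including a start state $\alpha_0$ and a different halting state. Every nonhalting state carries one of two kinds of instruction. An increment has one outgoing \emph{transition}, which adds one to some $c_i$. A test of $c_i$ has two outgoing transitions. Its \emph{zero transition} is taken if $c_i=0$ and changes no counter. Its \emph{nonzero transition} is taken otherwise and subtracts one from $c_i$.

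\begin{theorem}[Universality of counter machines \cite{Minsky}]\label{thm:minsky}
For every recursively enumerable set $\cH\subseteq\N$, there is a counter machine that halts on the initial counter values $(t,0,\dots,0)$ if and only if $t\in\cH$.
\end{theorem}

We fix $\cH$ and such a machine. We add a clock counter $c_0$, which starts at zero and is increased by one by every transition. Let $d_i^\tau\in\{-1,0,1\}$ be the change in $c_i$ under the transition $\tau$. Let $c_i(k)$ be the value of $c_i$ after $k$ steps on input $t$, so that $c_i(k)\le t+k$. The constants $\kappa_1,\kappa_2,\dots$ below depend only on the machine, and not on $t$ or the size of the matrices.

\section{A norm inequality for counter machines}\label{sec:machine}

\subsection{Contractions}

We introduce a Hermitian variable $h$, a variable $P$, variables $C_i,G_i$ for $0\le i\le\nu$, and a variable $T_\tau$ for each transition. Informally, $P$ marks the initial configuration, $T_\tau$ performs $\tau$, and $C_i$ stores $c_i$ in units of $h$. For a nonhalting state $\alpha$, let $S_\alpha$ be the sum of $T_\tau^*T_\tau$ over the transitions leaving $\alpha$. Consider the polynomials
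\begin{align}
&hP-Ph,&&hT_\tau-T_\tau h,\label{eq:m1}\\
&(C_i-c_i(0)h)P,&&C_iT_\tau-T_\tau(C_i+d_i^\tau h),\label{eq:m2}\\
&S_{\alpha_0}P-P,&&S_\alpha T_\tau-T_\tau,\label{eq:m3}\\
&T_{\tau'}C_i,&&T_{\tau''}(h-G_i^2C_i).\label{eq:m4}
\end{align}
In \eqref{eq:m1} and \eqref{eq:m2}, $i$ and $\tau$ are arbitrary. In \eqref{eq:m3}, $\tau$ is any transition entering a nonhalting state $\alpha$. In \eqref{eq:m4}, $\tau'$ and $\tau''$ are the zero and nonzero transitions of any test of $c_i$. The input $t$ appears only as the coefficient $c_1(0)$.

\begin{lemma}\label{lem:machine}
Let $w\coloneqq Ph^5P^*$.
\begin{enumerate}[\normalfont(i)]
\item Suppose $t\notin\cH$. Assign square contractions of a common size to the variables, with $h$ Hermitian, and let $\eta$ be the largest norm of the matrices \eqref{eq:m1}--\eqref{eq:m4}. Then $\|w\|\le11\cdot4^5(t+1)\eta$.
\item If $t\in\cH$, there is such an assignment with $\eta=0$, $0\preceq w\preceq I$, and $w\ne0$.
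\end{enumerate}
\end{lemma}

\begin{proof}
We start with (ii). Suppose the machine halts after $L\ge1$ steps, and let $e_0,\dots,e_L$ be the standard basis of $\C^{L+1}$. Put
\[
h=\frac{I}{t+L},\qquad P=e_0e_0^*,\qquad C_ie_k=\frac{c_i(k)}{t+L}\,e_k,\qquad G_ie_k=\frac{e_k}{\sqrt{\max\{c_i(k),1\}}}.
\]
Let $T_\tau e_k=e_{k+1}$ if the machine takes $\tau$ after $k$ steps, and $T_\tau e_k=0$ otherwise. Then $S_\alpha$ projects onto the span of those $e_k$ for which the machine is in state $\alpha$ after $k$ steps. All of \eqref{eq:m1}--\eqref{eq:m4} vanish, and $w=(t+L)^{-5}P$.

For (i), let $\tau_0,\tau_1,\dots$ be the infinite run of the machine, and write $\beta\coloneqq(t+1)\eta$. Fix an orthogonal projection $\Pi$ and define contractions $\xi_0=P\Pi$ and $\xi_{k+1}=T_{\tau_k}\xi_k$.

We first show that the counters are approximately correct. By \eqref{eq:m1} and \eqref{eq:m2},
\[
\bigl\|(C_i-c_i(k+1)h)T_{\tau_k}-T_{\tau_k}(C_i-c_i(k)h)\bigr\|\le(1+c_i(k+1))\eta\le(t+k+2)\eta .
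\]
Since $\|(C_i-c_i(0)h)\xi_0\|\le\eta$, induction gives
\begin{equation}\label{eq:counter}
\|(C_i-c_i(k)h)\xi_k\|\le\bigl(1+k(t+k+1)\bigr)\eta\le(k+1)^2\beta .
\end{equation}

Next we bound what is lost to wrong branches. Suppose that the state $\alpha$ reached after $k$ steps tests $c_i$, and let $T$ be the matrix of the transition that is not taken. If $c_i(k)\ge1$, this is the zero transition, and we write
\[
c_i(k)Th\xi_k=TC_i\xi_k-T(C_i-c_i(k)h)\xi_k .
\]
If $c_i(k)=0$, it is the nonzero transition, and we write
\[
Th\xi_k=T(h-G_i^2C_i)\xi_k+TG_i^2C_i\xi_k .
\]
In both cases \eqref{eq:m4} and \eqref{eq:counter} give $\|Th\xi_k\|\le\eta+(k+1)^2\beta$. If $\alpha$ carries an increment, put $T=0$. In every case $S_\alpha\xi_k=T_{\tau_k}^*\xi_{k+1}+T^*T\xi_k$, and $\|S_\alpha\xi_k-\xi_k\|\le\eta$ by \eqref{eq:m3}. As $h$ is Hermitian, moving it past any $T_\tau$ or $T_\tau^*$ costs at most $\eta$. Therefore
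\[
\|h\xi_k\|\le\|h\xi_{k+1}\|+\|Th\xi_k\|+4\eta\le\|h\xi_{k+1}\|+6(k+1)^2\beta .
\]
Summing gives $\|h\xi_0\|\le\|h\xi_k\|+6k^3\beta$ for $k\ge1$.

Now we use the clock. Since $c_0(k)=k$ and $\|C_0\xi_k\|\le\|\xi_0\|$, \eqref{eq:counter} yields $k\|h\xi_k\|\le\|\xi_0\|+4k^2\beta$. Hence
\begin{equation}\label{eq:clock}
k\|hP\Pi\|\le\|P\Pi\|+10k^4\beta .
\end{equation}
Let $\Pi_k$ be the spectral projection of $h$ for the set $\{|x|\ge2/k\}$. Then
\[
2\|P\Pi_k\|\le k\|Ph\Pi_k\|\le k\|hP\Pi_k\|+k\eta,
\]
so \eqref{eq:clock} with $\Pi=\Pi_k$ gives $\|P\Pi_k\|\le11k^4\beta$. Finally, $\Pi_1=0$, and $h$ has operator norm at most $4\cdot2^{-j}$ on the range of $\Pi_{2^j}-\Pi_{2^{j-1}}$. Thus
\[
\|w\|\le\|Ph^5\|\le\sum_{j\ge1}4^52^{-5j}\|P\Pi_{2^j}\|\le11\cdot4^5\beta\sum_{j\ge1}2^{-j}=11\cdot4^5\beta.\qedhere
\]
\end{proof}

\subsection{Arbitrary matrices}

To obtain divergences on all of $\p$, we need the inequality without norm restrictions. It will also be convenient to have exact solutions that are unitary.

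\begin{proposition}\label{prop:machine}
There are a finite list $\cR_t$ of polynomials in variables $Z_1,\dots,Z_\ell$, with coefficients affine in $t$, and an odd Hermitian polynomial $w$, with the following properties. Each $r\in\cR_t$ is even or odd and has no constant term. Moreover:
\begin{enumerate}[\normalfont(i)]
\item if $t\notin\cH$, then all square complex matrices $Z_1,\dots,Z_\ell$ of a common size satisfy
\[
\|w(Z)\|\le\kappa_1(t+1)^2\max_{r\in\cR_t}\|r(Z)\|;
\]
\item if $t\in\cH$, then there are unitary matrices $Z_1,\dots,Z_\ell$ such that $r(Z)=0$ for all $r\in\cR_t$, $0\preceq w(Z)\preceq I$, and $w(Z)\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
In \eqref{eq:m1}--\eqref{eq:m4} and in $w$, substitute $(Z_1+Z_1^*)/2$ for $h$, and an average of two new variables for each of the other variables. Let $\cR_t$ consist of the polynomials obtained from \eqref{eq:m1}--\eqref{eq:m4}, together with $Z_j(Z_j^*Z_j)^4-Z_j$ for $1\le j\le\ell$. The claims on parity and constant terms hold by inspection.

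A Hermitian contraction $h$ is the real part of the unitary matrix $h+\mathrm i(I-h^2)^{1/2}$. By the polar decomposition, every square contraction is therefore an average of two unitary matrices. So (ii) follows from Lemma~\ref{lem:machine}(ii).

For (i), let $\eta=\max_r\|r(Z)\|$. Write $Z_j=Z_j'+\Theta_j$, where $Z_j'$ is obtained by replacing each singular value $\sigma$ of $Z_j$ by $\min\{\sigma,1\}$. For $\sigma\ge1$ and $1\le k\le8$, the binomial theorem gives $(\sigma-1)^k\le\sigma^8-1\le\sigma^9-\sigma$. Hence
\[
\|\Theta_j\|_{2k}^k\le\|Z_j(Z_j^*Z_j)^4-Z_j\|\le\eta,\qquad 1\le k\le8 .
\]
By H\"older's inequality for Schatten norms, a product of contractions and of $k$ factors $\Theta_j$ or $\Theta_j^*$, in any order and with $1\le k\le8$, has Frobenius norm at most $\eta$. The polynomials coming from \eqref{eq:m1}--\eqref{eq:m4}, and $w$, have degree at most $7$. Expanding them shows that their values at $Z$ and at $Z'$ differ by at most $\kappa_2(t+1)\eta$ in norm. Applying Lemma~\ref{lem:machine}(i) to the contractions built from $Z'$ proves (i).
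\end{proof}

\section{Undecidability of isotropy}\label{sec:main}

\subsection{Encoding in two Hermitian matrices}

Storing a tuple of matrices in the blocks of two Hermitian matrices is a classical device \cite{KS}. We need a version in which the two matrices have almost the same spectrum.

Let $M=\ell+3$ and $N=2M+2$. For unitary $Z_1,\dots,Z_M$ and Hermitian $W$, all of one size, define the $N\times N$ block matrix
\[
X(Z,W)\coloneqq I\oplus\bigoplus_{j=1}^M\begin{bmatrix}3jI&Z_j\\Z_j^*&3jI\end{bmatrix}\oplus W .
\]
Let $\Gamma\in\Q^{N\times N}$ be this matrix for the scalars $Z_j=1$ and $W=0$. Its eigenvalues $1$, $3j\pm1$, and $0$ are distinct and nonnegative. The corresponding eigenvectors are $e_1$, $e_{2j}\pm e_{2j+1}$, and $e_N$.

Let $O=R_1R_2\cdots R_{N-1}$, where $R_i$ rotates the coordinates $i$ and $i+1$ with cosine $3/5$ and sine $4/5$. Then $O$ is a rational orthogonal matrix, and
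\begin{equation}\label{eq:O}
O_{N1}=0,\qquad |O_{1j}|=\tfrac35\bigl(\tfrac45\bigr)^{j-1}\quad(j<N),\qquad |O_{1N}|=\bigl(\tfrac45\bigr)^{N-1}.
\end{equation}
We call $(X,Y)=\bigl(X(Z,W),\,O\Gamma O^\tp\otimes I\bigr)$ an \emph{encoded pair}. It satisfies
\begin{equation}\label{eq:similar}
X-e_Ne_N^\tp\otimes W=VYV^*,\qquad V\coloneqq\diag(I,I,Z_1^*,\dots,I,Z_M^*,I)\,(O^\tp\otimes I),
\end{equation}
and $V$ is unitary.

\begin{lemma}[Decoding]\label{lem:decode}
Let $X,Y$ be Hermitian variables.
\begin{enumerate}[\normalfont(i)]
\item There is an even polynomial $p=\sum_i b_ib_i^*$, in which each $b_i$ is a commutator of two polynomials, that equals $I$ on every encoded pair.
\item Let $\Psi$ be an $N\times N$ matrix of polynomials in $Z_1,\dots,Z_M$. The two-sided ideal generated by $p$ contains an even polynomial and an odd polynomial, each equal to $\Psi(Z)$ on every encoded pair. If $\Psi$ is Hermitian, they can be taken Hermitian.
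\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_1,\dots,F_N$ be the rank-one spectral projections of $O\Gamma O^\tp$, with $F_1=Oe_1e_1^\tp O^\tp$. Lagrange interpolation at the squares of the eigenvalues gives rational polynomials $\chi_i$ with $\chi_i(Y^2)=F_i\otimes I$ on encoded pairs. On these pairs we also have
\[
\chi_1(X^2)=e_1e_1^\tp\otimes I+e_Ne_N^\tp\otimes\chi_1(W^2).
\]
Since $F_1e_N=0$ by \eqref{eq:O},
\[
\chi_1(X^2)\chi_1(Y^2)\chi_1(X^2)=O_{11}^2\,e_1e_1^\tp\otimes I .
\]
The numbers $O_{11}$, $O_{1,2j}\pm O_{1,2j+1}$, and $O_{1N}$ are nonzero by \eqref{eq:O}. So the vectors $F_ie_1$ are nonzero and form an orthogonal basis of $\Q^N$, and the matrices $F_ie_1e_1^\tp F_j$ span $\Q^{N\times N}$. Consequently there are even polynomials $E_{ij}$ that equal $e_ie_j^\tp\otimes I$ on every encoded pair. Taking $b_i=E_{ii}E_{i,i+1}-E_{i,i+1}E_{ii}$, with indices modulo $N$, proves (i).

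On encoded pairs, $\sum_iE_{i,2j}XE_{2j+1,i}$ equals $I_N\otimes Z_j$. Sums and products of these polynomials, their adjoints, and the $E_{ij}$ produce any $\Psi(Z)$. The odd polynomial $\sum_iE_{i1}XE_{1i}$ equals $I$ on encoded pairs, so we may multiply all monomials of the unwanted parity by it. Multiplying by $p$, and taking the Hermitian part if $\Psi$ is Hermitian, gives (ii).
\end{proof}

\subsection{The divergences}

The three extra unitary matrices store $Q\coloneqq(Z_{\ell+1}+Z_{\ell+1}^*)/2$ and $G\coloneqq(Z_{\ell+2}+Z_{\ell+3})/2$. By Lemma~\ref{lem:decode}, we choose odd polynomials $z_1,\dots,z_\ell$ and even polynomials $u$, $f=f^*$, and $g$, all in the ideal generated by $p$, whose values on encoded pairs are
\[
z_j=e_Ne_N^\tp\otimes Z_j,\qquad u=V,\qquad f=I_N\otimes Q,\qquad g=I_N\otimes G .
\]
Define the odd Hermitian polynomials $x=pXp$, $y=pYp$, and $v=w(z_1,\dots,z_\ell)$. For Hermitian matrices $X,Y$, let $\eps_t(X,Y)^2$ be the sum of the squared norms of
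\begin{align}
&r(z_1,\dots,z_\ell)\quad\text{for }r\in\cR_t,\label{eq:r1}\\
&(p^2-p)X,\qquad(p^2-p)Y,\qquad pX-x,\qquad pY-y,\label{eq:r2}\\
&(x-v)u-uy,\qquad(x-v)(uu^*-I),\qquad(u^*u-I)y,\label{eq:r3}\\
&p^2-p,\qquad f^2-f,\qquad2(f+g^*g-gg^*)^3-p.\label{eq:r4}
\end{align}
For a positive integer $\kappa$, put
\begin{equation}\label{eq:D}
D_t(X,Y)\coloneqq\|(I-p^2)(X-Y)\|^2+\kappa^2(t+1)^4\eps_t(X,Y)^2 .
\end{equation}
This has the form \eqref{eq:sos}. We extend it to the other five families by \eqref{eq:dilate}.

The factor $I-p^2$ switches off the Frobenius distance on encoded pairs. The terms \eqref{eq:r1}--\eqref{eq:r3} ensure that this does not affect isotropy unless the machine halts. The terms \eqref{eq:r4} keep $D_t$ positive off the diagonal by asking for a projection of irrational relative rank, which matrices can approximate but cannot attain. Irrational traces were used for a similar purpose by Dykema, Paulsen, and Prakash \cite{DPP}.

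\begin{theorem}\label{thm:main}
Let $\cH\subseteq\N$ be recursively enumerable. There is an integer $\kappa$ such that the following hold for every $t\in\N$ and each of the seven families $\p$.
\begin{enumerate}[\normalfont(i)]
\item In every size, $D_t$ is a $\K$-invariant divergence on $\p$. It satisfies $D_t(X,Y)=\|X-Y\|^2$ for $X,Y\in\fa$, and $D_t(X,X+H)=\|H\|^2+O(\|H\|^4)$ as $H\to0$ for each $X\in\p$.
\item If $t\notin\cH$, then $D_t$ is isotropic in every size.
\item If $t\in\cH$, then there are $c,c'>0$, depending on $t$, and for infinitely many $n$ there are $n\times n$ matrices $A,B\in\p$ of operator norm at most $3M+1$, such that
\begin{equation}\label{eq:fail}
D_t(A,B)\le c'n^{-3}\qquad\text{and}\qquad\sum_{i>\rank B}\sigma_i(A)^2\ge cn .
\end{equation}
In particular, $D_t$ is not isotropic in infinitely many sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
We first treat complex Hermitian matrices. By construction, $D_t$ is smooth, nonnegative, unitarily invariant, and additive over direct sums. Every polynomial whose norm appears in \eqref{eq:D} is even or odd, so $D_t(-X,-Y)=D_t(X,Y)$.

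\smallskip
\emph{Proof of \textup{(i)}.} All of \eqref{eq:r1}--\eqref{eq:r4} lie in the ideal generated by $p$. By Lemma~\ref{lem:decode}(i), $p$ vanishes on commuting pairs and $p(X,X+H)=O(\|H\|^2)$. Hence $D_t(X,Y)=\|X-Y\|^2$ on commuting pairs, and the stated expansion holds.

Suppose $D_t(X,Y)=0$. By \eqref{eq:r4}, $p$ and $f$ are orthogonal projections, and the Hermitian matrix $f+g^*g-gg^*$ equals $2^{-1/3}p$. Taking traces gives $\rank f=2^{-1/3}\rank p$. Since $2^{-1/3}$ is irrational, $p=0$. The first term of \eqref{eq:D} then gives $X=Y$.

\smallskip
\emph{Proof of \textup{(ii)}.} Let $t\notin\cH$, let $X,Y$ be any Hermitian matrices of the same size, and write $\eps=\eps_t(X,Y)$. By Proposition~\ref{prop:machine}(i) and \eqref{eq:r1},
\begin{equation}\label{eq:v}
\|v\|\le\kappa_1(t+1)^2\eps .
\end{equation}
Write $u=U(u^*u)^{1/2}=(uu^*)^{1/2}U$ with $U$ unitary. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, the last two terms of \eqref{eq:r3} give $\|(x-v)(u-U)\|\le\eps$ and $\|(u-U)y\|\le\eps$. The first term then gives $\|(x-v)U-Uy\|\le3\eps$. By \eqref{eq:HW},
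\begin{equation}\label{eq:xy}
\|\lambda(x)-\lambda(y)\|\le3\eps+\|v\|.
\end{equation}

Let $\Pi$ be the spectral projection of $p$ for $[1/2,\infty)$. For all real $\zeta$,
\begin{equation}\label{eq:scalar}
|\zeta-\mathbf 1_{\zeta\ge1/2}|\le2|\zeta^2-\zeta|,\qquad
\mathbf 1_{\zeta<1/2}\le(1-\zeta^2)^2+8(\zeta^2-\zeta)^2 .
\end{equation}
The second inequality holds because $(1-\zeta^2)^2\ge1-2\zeta^2$, and $8(1-\zeta)^2\ge2$ for $\zeta<1/2$. The first inequality and \eqref{eq:r2} give $\|\Pi X-x\|\le3\eps$. Taking adjoints, $\|X\Pi-x\|\le3\eps$. Hence
\begin{equation}\label{eq:blocks}
\|\Pi X(I-\Pi)\|\le\|\Pi X-X\Pi\|\le6\eps,\qquad\|\Pi X\Pi-x\|\le9\eps,
\end{equation}
and the same bounds hold for $Y$ and $y$. By \eqref{eq:HW}, \eqref{eq:v}, and \eqref{eq:xy},
\begin{equation}\label{eq:padded}
\|\lambda(\Pi X\Pi)-\lambda(\Pi Y\Pi)\|\le21\eps+\|v\|\le\kappa_3(t+1)^2\eps .
\end{equation}

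Let $X_1,Y_1$ be the compressions of $X,Y$ to the range of $\Pi$. They differ from $\Pi X\Pi,\Pi Y\Pi$ by a zero block, which we remove as follows. For Hermitian $A,B$ with positive and negative parts $A^\pm,B^\pm\succeq0$, let
\[
\delta(A,B)=\|\lambda(A^+)-\lambda(B^+)\|^2+\|\lambda(A^-)-\lambda(B^-)\|^2 .
\]
Comparing term by term gives $\delta(A,B)\le\|\lambda(A)-\lambda(B)\|^2\le2\delta(A,B)$. Also, $\delta$ does not change when a zero block is appended to both matrices. So \eqref{eq:padded} implies
\[
\|\lambda(X_1)-\lambda(Y_1)\|^2\le2\kappa_3^2(t+1)^4\eps^2 .
\]

Choose a unitary $U_1$ with $\|X_1-U_1Y_1U_1^*\|=\|\lambda(X_1)-\lambda(Y_1)\|$, and apply \eqref{eq:HW} to $X,Y$ with the unitary matrix $U_1\oplus I$. By \eqref{eq:blocks}, each off-diagonal block of the resulting difference has norm at most $12\eps$. Therefore
\[
\|\lambda(X)-\lambda(Y)\|^2\le2\kappa_3^2(t+1)^4\eps^2+288\eps^2+\|(I-\Pi)(X-Y)\|^2 .
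\]
By the second inequality in \eqref{eq:scalar} and by \eqref{eq:r2},
\[
\|(I-\Pi)(X-Y)\|^2\le\|(I-p^2)(X-Y)\|^2+32\eps^2 .
\]
Fix an integer $\kappa$ with $\kappa^2\ge2\kappa_3^2+320$. Then
\[
D_t(X_+,Y_+)=\|\lambda(X)-\lambda(Y)\|^2\le D_t(X,Y).
\]

\smallskip
\emph{Proof of \textup{(iii)}.} Let $t\in\cH$. Let $Z_1^0,\dots,Z_\ell^0$ be unitary matrices as in Proposition~\ref{prop:machine}(ii), say of size $d$, and put $W^0=w(Z^0)$. By Dirichlet's approximation theorem, there are fractions $\theta=a/b\in(0,1)$ with arbitrarily large $b$ such that $|\theta-2^{-1/3}|\le b^{-2}$. On $\C^b$, with basis indexed modulo $b$, define
\[
Q^0e_k=\bigl(\lfloor(k+1)\theta\rfloor-\lfloor k\theta\rfloor\bigr)e_k,\qquad
G^0e_k=\{(k+1)\theta\}^{1/2}e_{k+1},
\]
where braces denote the fractional part. Then $Q^0$ is an orthogonal projection, $G^0$ is a contraction, and $Q^0+(G^0)^*G^0-G^0(G^0)^*=\theta I$.

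Put $Z_j=Z_j^0\otimes I_b$ for $j\le\ell$, and $W=W^0\otimes I_b$. As in the proof of Proposition~\ref{prop:machine}, choose the last three unitary matrices so that $Q=I_d\otimes Q^0$ and $G=I_d\otimes G^0$. Let $(A,B)$ be the resulting encoded pair, which has size $n=Ndb$.

On this pair, $p=I$, $x=A$, and $y=B$. Since the polynomials in Proposition~\ref{prop:machine} have no constant term, \eqref{eq:r1} vanishes and $v=e_Ne_N^\tp\otimes W$. The terms \eqref{eq:r2} vanish, and so do the terms \eqref{eq:r3}, by \eqref{eq:similar}. The first two terms of \eqref{eq:r4} vanish, and the last equals $(2\theta^3-1)I$. Thus
\[
D_t(A,B)=\kappa^2(t+1)^4\,n\,(2\theta^3-1)^2=O(n^{-3}).
\]
Both $A$ and $B$ are positive semidefinite with norm at most $3M+1$. The nonzero eigenvalues of $B$ are at least $1$. The spectrum of $A$ consists of these eigenvalues and those of $W$, which lie in $[0,1]$. Hence
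\[
\sum_{i>\rank B}\sigma_i(A)^2=\|W\|^2=\frac{\|W^0\|^2}{Nd}\,n,
\]
which proves \eqref{eq:fail}. By the Eckart--Young theorem, $D_t(A_+,B_+)=\|A_+-B_+\|^2\ge cn$, so \eqref{eq:iso} fails when $n$ is large.

\smallskip
\emph{The other families.} For $\Herm(\R^n)$, (i) and (ii) follow by restriction. For (iii), replace $A$ by the real symmetric matrix $\left[\begin{smallmatrix}\Re A&-\Im A\\ \Im A&\Re A\end{smallmatrix}\right]$, and likewise for $B$. The new pair is unitarily equivalent to $(A\oplus\bar A,B\oplus\bar B)$. Since our polynomials have real coefficients, the size and both left-hand sides in \eqref{eq:fail} double.

For the five remaining families, \eqref{eq:dilate} is invariant under left and right multiplication by unitary matrices, and hence under $\K$. The map $X\mapsto\widetilde X$ is real linear, satisfies $\|\widetilde X\|^2=2\|X\|^2$, and sends $\fa$ to a commuting family. This gives (i). The nonzero eigenvalues of $\widetilde X$ are the nonzero numbers $\pm\sigma_i(X)$. So for $t\notin\cH$,
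\[
\tfrac12D_t(\widetilde X,\widetilde Y)\ge\tfrac12\|\lambda(\widetilde X)-\lambda(\widetilde Y)\|^2=\|\sigma(X)-\sigma(Y)\|^2=\|X_+-Y_+\|^2,
\]
which gives (ii). For (iii), the real symmetric matrices $A,B$ just constructed belong to $\F^{n\times n}$ and to $\Sym(\C^n)$. The pair $(\widetilde A,\widetilde B)$ is unitarily equivalent to $(A\oplus-A,B\oplus-B)$, so $\frac12D_t(\widetilde A,\widetilde B)=D_t(A,B)$. In the skew-symmetric families we use $A\otimes J$ and $B\otimes J$. These differ from $A\otimes I_2$ and $B\otimes I_2$ by a common orthogonal factor, so the size and both left-hand sides in \eqref{eq:fail} double once more.
\end{proof}

Theorem~\ref{thm:intro} follows by taking $\cH$ to be the halting set. Indeed, in \eqref{eq:fail}, every Hermitian $X$ that commutes with $A$ and has rank at most $\rank B$ satisfies $D_t(A,X)=\|A-X\|^2\ge cn$.

\subsection{Consequences for isotropy criteria}

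\begin{corollary}\label{cor:criteria}
Fix one of the seven families, and let $\cH$ be the halting set.
\begin{enumerate}[\normalfont(i)]
\item Suppose an algorithm, which need not always terminate, accepts $D_t$ only if $D_t$ is isotropic in every size. Then it fails to accept infinitely many $D_t$ that are isotropic in every size.
\item The least size in which $D_t$ is not isotropic, for $t\in\cH$, is not bounded by any computable function of $t$.
\item There is a degree $d_0$ with the following property. Among the real polynomials $q(X,Y)$ of degree at most $d_0$, those for which $\tr q$ defines an isotropic divergence in every size do not form a semialgebraic set.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $D_t$ is isotropic in every size exactly when $t\notin\cH$. The set $\N\setminus\cH$ is not recursively enumerable, and this remains true after finitely many elements are removed. This proves (i). In a given size, \eqref{eq:iso} is a first-order sentence over the reals and is decidable \cite{Tarski}. A computable bound in (ii) would therefore decide $\cH$. For (iii), write $D_t=\tr q_t$, where $q_t=\sum_jq_j^*q_j$ has bounded degree and depends polynomially on $t$. A semialgebraic set contains $q_t$ for a finite or cofinite set of $t\in\N$, and $\N\setminus\cH$ is neither.
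\end{proof}

The corollary also holds on the positive definite cone. The Hermitian matrices $A,B$ in the proof of Theorem~\ref{thm:main} are positive semidefinite, and a strict violation of \eqref{eq:iso} survives adding a small multiple of $I$ to both.

Joint convexity cannot be added to the properties in Theorem~\ref{thm:main}(i). A convex function on a vector space that is constant on a subspace is constant on each translate of that subspace. So a jointly convex invariant divergence on all of $\Herm(\F^n)$ has the form $\varphi(X-Y)$ with $\varphi$ convex and invariant. It is then isotropic by Lidskii's majorization $\lambda(X)-\lambda(Y)\prec\lambda(X-Y)$ \cite{Bhatia}.

\section{Calabi's diastases}\label{sec:calabi}

Let $\p=\C^{m\times n}$, $\Sym(\C^n)$, or $\Alt(\C^{2n})$, and let $\Omega=\{X\in\p:X^*X\prec\mu I\}$ with $0<\mu\le\infty$. A \emph{polarized potential} on $\Omega$ is a function $\phi:\Omega\times\Omega\to\C$ that is holomorphic in $(X,\bar Y)$ and real on the diagonal. Any function holomorphic in $(X,\bar Y)$ is determined by its values on the diagonal. In particular, $\phi(Y,X)=\overline{\phi(X,Y)}$. The \emph{diastasis} \cite{Calabi} of $\phi$ is
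\[
C(X,Y)=\phi(X,X)+\phi(Y,Y)-2\Re\phi(X,Y).
\]
The proof below combines two classical tools, Hadamard's convexity theorem for the maximum modulus and Weyl's majorant argument. Nonnegativity of $C$ is exactly what is needed to apply them.

\begin{theorem}[Isotropy of diastases]\label{thm:calabi}
Let $C$ be the diastasis of a polarized potential on the ball $\Omega$. If $C$ is $\K$-invariant and nonnegative, then $C(X_+,Y_+)\le C(X,Y)$ for all $X,Y\in\Omega$. In particular, if $C$ is a $\K$-invariant divergence, then it is isotropic.
\end{theorem}

\begin{proof}
Replacing $\phi(X,Y)$ by $\phi(X,Y)-\phi(X,0)-\phi(0,Y)+\phi(0,0)$ does not change $C$. We may therefore assume that $\phi(X,X)=C(X,0)$, which is $\K$-invariant.

We first show that $\phi(X,Y)$ depends only on the eigenvalues of $Y^*X$. Since $\Omega$ is balanced, $\phi$ is the sum of its homogeneous Taylor terms $\phi_k$ on all of $\Omega\times\Omega$. Each $\phi_k(X,X)$ is a $\K$-invariant polynomial function. On $\fa$ it is symmetric and even in each coordinate, so it is a polynomial in the quantities $\tr(X^*X)^j$. By uniqueness of polarization, $\phi_k(X,Y)$ is the same polynomial in the quantities $\tr(Y^*X)^j$. This proves the claim.

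In the skew-symmetric case, the eigenvalues of $Y^*X$ have even multiplicity. For invertible $Y$ this follows by writing $\det(\zeta I-Y^*X)=\det(Y^*)\det(\zeta (Y^*)^{-1}-X)$ as the square of a product of Pfaffians, and in general it follows by continuity. In this case we list each pair once. So in all cases $Y^*X$ has a vector of eigenvalues $z\in\C^n$, with $|z_i|<\mu$.

For $z\in\C^n$, let $a(z)\in\p$ be the diagonal matrix with entries $z_i$, or $\diag(z)\otimes J$ in the skew-symmetric case. On the polydisc $|z_i|<\mu$, define
\[
F(z)=\phi\bigl(a(z/c),\,a(c,\dots,c)\bigr),\qquad \max_i|z_i|/\sqrt\mu<c<\sqrt\mu .
\]
By the claim, $F$ does not depend on $c$ and is holomorphic and symmetric. Moreover, $\phi(X,Y)=F(z)$ whenever $Y^*X$ has eigenvalue vector $z$. Choosing $\zeta_i$ with $\zeta_i^2=z_i$, we obtain
\begin{equation}\label{eq:max}
0\le C\bigl(a(\zeta),a(\bar\zeta)\bigr)=2F(|z_1|,\dots,|z_n|)-2\Re F(z).
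\end{equation}
Thus, for $x\in[0,\mu)^n$, $F(x)$ is the maximum of $\Re F$ over the torus $|z_i|=x_i$. By the maximum principle, $F(x)$ is nondecreasing in each $x_i$. By Hadamard's three-lines theorem applied to $e^F$, the symmetric function $s\mapsto F(e^{s_1},\dots,e^{s_n})$ is convex. It is therefore monotone under weak majorization \cite[Chapter~II]{Bhatia}.

Now suppose that $Y^*X$ is invertible, and order its eigenvalues by nonincreasing modulus. The product inequalities of Weyl and Horn \cite[Theorems~3.3.2 and~3.3.4]{HJ} give
\[
\prod_{i\le k}|z_i|\le\prod_{i\le k}\rho_i(X)\rho_i(Y),\qquad k=1,\dots,n .
\]
In the skew-symmetric case we apply them with $2k$ factors and take square roots. Hence
\[
\Re\phi(X,Y)\le F(|z_1|,\dots,|z_n|)\le F\bigl(\rho_1(X)\rho_1(Y),\dots,\rho_n(X)\rho_n(Y)\bigr)=\phi(X_+,Y_+).
\]
Pairs with $Y^*X$ invertible are dense, so this holds for all $X,Y\in\Omega$. Since $\phi(X,X)=\phi(X_+,X_+)$ and $\phi(Y,Y)=\phi(Y_+,Y_+)$, the theorem follows.
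\end{proof}

Nonnegativity was used only in \eqref{eq:max}. For $\phi(X,Y)=\tr f(Y^*X)$, where $f$ is holomorphic on $|z|<\mu$ with real Taylor coefficients, that inequality is equivalent to the scalar condition
\[
\Re f(z)\le f(|z|)\qquad\text{for }|z|<\mu .
\]
It holds when the coefficients are nonnegative, which is the case of \cite[Proposition~4.3]{Wang}. It also holds for the fermionic potential $f(z)=\frac12\log(1+z)$ with $\mu=1$, which is treated separately in \cite{Wang}.

\section{Conclusion}

For Bregman and Jensen divergences, and for diastases of polarized potentials on matrix balls, invariance already implies isotropy. For general polynomial divergences, no algorithm recognizes isotropy in all sizes, even when the degree is bounded and both the reduced divergence and the induced metric are Euclidean. Our examples are artificial, and we have not tried to make their degree small. The least degree at which dimension-free isotropy becomes undecidable remains open.

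\begin{thebibliography}{99}

\bibitem{ABDR}
J.~Acevedo, G.~Blekherman, S.~Debus, and C.~Riener.
\newblock The wonderful geometry of the {V}andermonde map.
\newblock arXiv:2303.09512, 2023.

\bibitem{Bhatia}
R.~Bhatia.
\newblock {\em Matrix analysis}.
\newblock Springer, New York, 1997.

\bibitem{BC}
R.~Bhatia and M.~Congedo.
\newblock Procrustes problems in {R}iemannian manifolds of positive definite matrices.
\newblock {\em Linear Algebra Appl.}, 563:440--445, 2019.

\bibitem{Calabi}
E.~Calabi.
\newblock Isometric imbedding of complex manifolds.
\newblock {\em Ann. of Math. (2)}, 58:1--23, 1953.

\bibitem{DPP}
K.~Dykema, V.~I. Paulsen, and J.~Prakash.
\newblock Non-closure of the set of quantum correlations via graphs.
\newblock {\em Comm. Math. Phys.}, 365:1125--1142, 2019.

\bibitem{EY}
C.~Eckart and G.~Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1(3):211--218, 1936.

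\bibitem{FMS}
H.~Fu, C.~A. Miller, and W.~Slofstra.
\newblock The membership problem for constant-sized quantum correlations is undecidable.
\newblock arXiv:2101.11087, 2021.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Topics in matrix analysis}.
\newblock Cambridge University Press, Cambridge, 1991.

\bibitem{MIP}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen.
\newblock $\mathsf{MIP}^*=\mathsf{RE}$.
\newblock arXiv:2001.04383, 2020.

\bibitem{KS}
S.~A. Kruglyak and Yu.~S. Samoilenko.
\newblock Unitary equivalence of sets of self-adjoint operators.
\newblock {\em Funct. Anal. Appl.}, 14:48--50, 1980.

\bibitem{Lewis}
A.~S. Lewis.
\newblock Group invariance and convex matrix analysis.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 17(4):927--949, 1996.

\bibitem{MSZ}
A.~Mehta, W.~Slofstra, and Y.~Zhao.
\newblock Positivity is undecidable in tensor products of free algebras.
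\newblock arXiv:2312.05617, 2023.

\bibitem{Minsky}
M.~L. Minsky.
\newblock {\em Computation: finite and infinite machines}.
\newblock Prentice-Hall, Englewood Cliffs, NJ, 1967.

\bibitem{NNL}
H.~M. Nguyen, H.~A. Nguyen, and C.~T. Le.
\newblock Optimization of maximal quantum $f$-divergences between unitary orbits.
\newblock arXiv:2601.08268, 2026.

\bibitem{Tarski}
A.~Tarski.
\newblock {\em A decision method for elementary algebra and geometry}.
\newblock University of California Press, Berkeley, second edition, 1951.

\bibitem{Wang}
R.~T. Wang.
\newblock Matrix nearness problems via {L}ie algebra.
\newblock arXiv:2611.28046, 2026.

\bibitem{ZF}
L.~Zhang and S.-M. Fei.
\newblock Quantum fidelity and relative entropy between unitary orbits.
\newblock {\em J. Phys. A}, 47:055301, 2014.

\end{thebibliography}
\end{document}
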